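# Consensus-Based Sampling in high dimension: the mean-field limit and what replaces it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field description of Consensus-Based Sampling has so far been justified in fixed dimension. We let the dimension $d$ grow with the number $J$ of particles, at inverse temperatures $\beta=O(d^{-1/2})$, and show that the governing parameter is $d/(\beta J)$. When this ratio has a positive limit, the mean-field equation fails. For Gaussian targets we derive the equation that replaces it, a nonlinear evolution for the spectrum of the ensemble covariance. It has Marchenko–Pastur equilibria and a sharp transition to degeneracy, located at $J=8b^{-3}(e^{b^2/4}-1)\,d^{3/2}$ when $\beta=b/\sqrt d$. When the ratio and $\beta\sqrt d$ are logarithmically small, we prove a long-time mean-field estimate for all well-conditioned log-concave targets. Its finite-ensemble term is $d/(\beta J)$ per coordinate, up to logarithms.

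**Keywords.** Mean-field limits, Consensus-Based Sampling, high dimension, random matrices, stochastic averaging.

## 1 Introduction

Interacting particle samplers are run with finitely many particles but are usually analysed through a mean-field equation. For Consensus-Based Sampling (CBS), Gerber, Hoffmann and Vaes [12] proved that the two descriptions differ by $O(J^{-1/2})$ on bounded time intervals. They left open how the constant depends on the dimension and the other parameters. This dependence decides whether an ensemble of realistic size is described by the mean-field theory at all. We determine when it is, and what the ensemble does when it is not.

### 1.1 Consensus-Based Sampling

For a target proportional to $e^{-f}$ on $\mathbf R^d$, the sampler of [6] is
$$dX_j=-\bigl(X_j-\mathcal M_\beta(\mu_t)\bigr)dt+\sqrt{2(1+\beta)\mathcal C_\beta(\mu_t)}\,dW_j,\qquad \mu_t=\frac1J\sum_{j=1}^J\delta_{X_j(t)}.\tag{1.1}$$
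Here $\mathcal M_\beta(\mu)$ and $\mathcal C_\beta(\mu)$ are the mean and covariance of the probability measure proportional to $e^{-\beta f}\mu$. We write $\mathcal M,\mathcal C$ for the unweighted moments. The initial positions are i.i.d. with law $\bar\rho_0$. The mean-field particles $\overline X_j$ have the same initial positions and Brownian motions, with $\mu_t$ replaced by their common law. Both systems are well posed under our assumptions [12, Theorems 2.2 and 2.4].

For a standard Gaussian target, $f$ fluctuates by order $\sqrt d$ at equilibrium. The weights therefore have bounded relative variance only if $\beta=O(d^{-1/2})$. Relaxation then takes a time of order $1/\beta\gtrsim\sqrt d$, which is too long for a Grönwall argument.

### 1.2 Propagation of chaos and the dimension

- For CBS, the quantitative limit [12, Theorem 2.10] and the qualitative limit [14] both keep $d$ fixed.
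- For Consensus-Based Optimization, there are estimates uniform in time [4, 11], and improved dimension dependence for separable objectives [5]. The noise in these models does not involve a covariance matrix.
- For ensemble Kalman and Langevin samplers, mean-field limits in fixed dimension are proved in [8, 21]. A finite-ensemble correction of size $d/J$ appears in [10].
- The scaling of other ensemble samplers is studied in [1], and the spectral effect of one resampling step in [19].

We know of no earlier limit theorem for (1.1) with $d\to\infty$.

### 1.3 Our contributions

- For Gaussian targets, we identify the limit of the covariance spectrum when $d/(\beta J)$ and $\beta\sqrt d$ converge (Theorem 2.1).
- We locate exactly the transition between nondegenerate equilibrium and degeneracy in this limit (Theorem 2.2).
- For non-Gaussian log-concave targets, we prove a mean-field estimate with explicit dependence on $d$, $\beta$ and $J$ (Theorem 2.4).

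We use stopping times as in [12], a corrector in the sense of [17], and the resampling of one variable as in [9]. Limit equations for eigenvalue diffusions are classical [18]. The difficulty here is that the covariance is not a Markov process: it is driven by $J$ fluctuating weights, which depend on its own past.

Section 2 states the results and Section 3 collects auxiliary estimates. The proofs are in Sections 4 and 5, and Section 6 lists what remains open.

### 1.4 Notation

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product. We set $\mu[\varphi]=\int\varphi\,d\mu$, $\operatorname{avg}c_j=J^{-1}\sum_jc_j$ and $\operatorname{rms}c_j=(\operatorname{avg}|c_j|^2)^{1/2}$. For a pair $\theta=(a,\Sigma)$,
$$\|\theta\|=|a|+\|\Sigma\|,\qquad \|\theta\|_F=|a|+\|\Sigma\|_F,\qquad D\theta=(a,2\Sigma),\qquad \mathcal N_\theta=\mathcal N(a,\Sigma).$$
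Superscripts $m$ and $C$ denote the two components of a pair. Constants in $\lesssim$ do not depend on $d,\beta,J$.

## 2 Main results

### 2.1 Main assumptions

**Assumption 1 (critical regime).** We have $f(x)=|x|^2/2$ and $\bar\rho_0=\mathcal N(0,\Sigma_0)$. As $d\to\infty$,
$$\beta\ge 1/d,\qquad \beta\sqrt d\to b\in[0,\infty),\qquad \frac d{\beta J}\to\gamma\in(0,\infty).$$
The spectrum of $\Sigma_0$ stays in a fixed compact subset of $(0,\infty)$, and its empirical distribution converges to $\nu_0$.

**Assumption 2 (log-concave targets).** For some $\kappa\ge1$, the function $f\in C^2$ satisfies $\nabla f(0)=0$ and $I\preccurlyeq\nabla^2f\preccurlyeq\kappa I$. Moreover $\bar\rho_0=\mathcal N(a_0,\Sigma_0)$ with $|a_0|\le\kappa\sqrt d$ and $\kappa^{-1}I\preccurlyeq\Sigma_0\preccurlyeq\kappa I$.

The law of (1.1) is affine invariant [6]. Assumption 1 therefore covers every Gaussian target, with covariances measured relative to that of the target.

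### 2.2 The high-dimensional limit

Consider probability measures $\nu_\tau$ on $[0,\infty)$ whose moments $m_p=\nu_\tau[x^p]$ solve
$$\frac{dm_p}{d\tau}=2p(m_p-m_{p+1})+2p\,\Gamma(m_2)\sum_{k=1}^{p-1}m_km_{p-k},\qquad \Gamma(m)=\gamma\int_0^1e^{vb^2m/2}\,dv,\tag{2.1}$$
for all $p\ge1$. The first term alone is the mean-field prediction.

**Theorem 2.1 (High-dimensional limit).** Under Assumption 1, equation (2.1) has a unique maximal solution starting from $\nu_0$, defined on $[0,\tau_*)$ with $0<\tau_*\le\infty$. For every $\tau_0<\tau_*$ and every integer $p\ge1$,
$$\sup_{\tau\le\tau_0}\Bigl|\frac1d\operatorname{tr}\bigl(\mathcal C(\mu_{\tau/\beta})^p\bigr)-m_p(\tau)\Bigr|\longrightarrow0\quad\text{in probability.}$$

For $0<q\le\frac12$, define the Marchenko–Pastur law [16]
$$\mathrm{MP}_q(dx)=\frac{\sqrt{\bigl(4q(1-q)-(x-1)^2\bigr)_+}}{2\pi qx}\,dx.$$
Its support is bounded away from zero if and only if $q<\frac12$.

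**Theorem 2.2 (Phase transition).**

(a) If $\Gamma(\frac12)<\frac12$, then $q=\Gamma(1-q)$ has a unique root in $(0,\frac12)$, and $\mathrm{MP}_q$ is a stationary solution of (2.1).

(b) If $\Gamma(\frac12)>\frac12$, then $\nu_\tau[1/x]\to\infty$ as $\tau\uparrow\tau_*$, for every $\nu_0$ as in Assumption 1. The growth is at least exponential when $\tau_*=\infty$.

(c) If $b=0$, then $\tau_*=\infty$. For every such $\nu_0$, as $\tau\to\infty$,
$$\nu_\tau\rightharpoonup\Bigl(1-\frac q\gamma\Bigr)\delta_0+\frac q\gamma\,\mathrm{MP}_q,\qquad q=\min\{\gamma,\tfrac12\}.$$

**Remark 2.3.** For $b=0$, the transition is at $\beta J=2d$. Below it, the fraction of directions that survive is $\beta J/(2d)$. Above it, $d^{-1}\|\mathcal C(\mu_{\tau/\beta})-I\|_F^2$ tends to $\mathrm{MP}_\gamma[(x-1)^2]=\gamma$ as $d\to\infty$ and then $\tau\to\infty$. This holds even if the particles start as exact samples from the target, in which case the mean-field solution is stationary.

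For $b>0$ and $J\sim c\,d^{3/2}$, the transition is at
$$c_*(b)=\frac{8(e^{b^2/4}-1)}{b^3}.$$
The minimum of $c_*$ is approximately $1.709$, attained at $b\approx1.87$.

### 2.3 Quantitative mean-field limit

Let $\mathcal N(a_*,\Sigma_*)$ minimize the relative entropy with respect to the target among all Gaussian measures [15]. For a Gaussian target, this is the target itself.

**Theorem 2.4 (Mean-field estimate).** Under Assumption 2, there is $C=C(\kappa)$ with the following property. Suppose that
$$\Lambda\ge\max\{C,\log J,\log T\},\qquad\beta\sqrt d\le\Lambda^{-C},\qquad \frac d{\beta J}\le\Lambda^{-C}.$$
Then, with probability at least $1-e^{-\Lambda}$, for all $t\le T$ and all $j$,
$$\frac1d\Bigl(|X_j(t)-\overline X_j(t)|^2+|\mathcal M(\mu_t)-a_*|^2+\|\mathcal C(\mu_t)-\Sigma_*\|_F^2\Bigr)\le\Lambda^C\Bigl(\frac d{\beta J}+\beta^2+e^{-\beta t/C}\Bigr).$$
If $f(x)=|x|^2/2$, then also $d^{-1}|X_j(t)-\overline X_j(t)|^2\le\Lambda^Cd/(\beta J)$ for all $t\le T$.

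Up to logarithms, $d^{3/2}\epsilon^{-2}$ particles and a time $\sqrt d$ thus give accuracy $\epsilon\ge d^{-1/2}$ per coordinate. By Remark 2.3, the term $d/(\beta J)$ cannot be improved.

## 3 Auxiliary results

### 3.1 Conventions

From now on $J\ge d$, the parameter $\Lambda\ge\max\{\log J,\log T\}$ is large, and
$$L=\Lambda^2,\qquad\delta=\sqrt{d/J}.$$
An event is *overwhelming* if its probability is at least $1-Ce^{-c\Lambda^2}$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le\Lambda^Cy+e^{-c\Lambda^{3/2}}$ on an overwhelming event. Here $y$ may be random. Terms such as $e^{-L}J^C$ are negligible in this notation.

A union bound makes such estimates uniform in $j$. They become uniform in time by using a grid of mesh $e^{-\Lambda^{3/2}}$, since the particles are Hölder continuous with constant $e^{C\Lambda}$ on an overwhelming event. Under a time integral with polynomially bounded integrand, Fubini's theorem can replace the grid.

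We regard (1.1) as an ensemble driven by a common adapted *control* $u=(u^m,K)$:
$$dX_j=-(X_j-u^m)\,dt+d\xi_j,\qquad d\xi_j=\sqrt{2K}\,dW_j.$$
Define $\theta=(a,\Sigma)$ by $\dot\theta=D(u-\theta)$ and $\mathcal N_{\theta_0}=\bar\rho_0$. Then $Y_j=X_j-a$ and $Q_j=Y_jY_j^{\mathsf T}-\Sigma$ satisfy
$$dY_j=-Y_j\,dt+d\xi_j,\qquad dQ_j=-2Q_j\,dt+Y_j\,d\xi_j^{\mathsf T}+d\xi_j\,Y_j^{\mathsf T}.\tag{3.1}$$
For $t<0$ we set $u=\theta=\theta_0$ and let the particles be independent stationary Ornstein–Uhlenbeck processes. The filtration is denoted by $(\mathcal F_t)$.

### 3.2 Concentration estimates

For a continuous local martingale $M$ starting at zero, with values in the symmetric $n\times n$ matrices, call $[M]=\|\int(dM)^2\|$ its *bracket*. The matrix Freedman inequality [2] states that
$$\mathbf P\bigl(\sup\|M\|\ge x,\ [M]\le y\bigr)\le2n\,e^{-cx^2/y}.$$
A union bound over dyadic values of $y$ gives
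$$\sup\|M\|\prec[M]^{1/2},\tag{3.2}$$
provided $n$ and $[M]$ are at most $e^{C\Lambda}$ on an overwhelming event. By dilation, (3.2) also holds in Euclidean spaces, with $[M]$ the total quadratic variation. By integration by parts, the same bound holds for $\int e^{-k(t-s)}dM_s$.

**Lemma 3.1.** On $[t_0,t_0+2L]$, let $dV_j=-V_j\,dt+A_t\,dB_j$ and $V_j(t_0)=0$. Here the $B_j$ are independent Brownian motions, and $A$ is predictable with $\|A\|\lesssim1$. Put $\Pi_t=\int_{t_0}^te^{-2(t-s)}A_sA_s^{\mathsf T}ds$.

(a) If the matrix $F$ is $\mathcal F_{t_0}$-measurable, then $|FV_j|\prec\sup_s\|FA_s\|_F$ and $\langle F,V_jV_j^{\mathsf T}-\Pi\rangle\prec\|F\|_F$.

(b) If $\|A\|\prec y$ with $y$ deterministic, then $|\operatorname{avg}V_j|\prec\delta y$ and $\|\operatorname{avg}V_jV_j^{\mathsf T}-\Pi\|\prec\delta y^2$.

*Proof.* As in (3.1), each quantity is an exponential convolution of a martingale. The first three bounds follow directly from (3.2). For the last, reduce to $y=1$ by stopping and scaling, and let $x$ be the supremum of the left side. The bracket is $O_\prec(\delta^2(1+x))$. Hence $x\prec\delta(1+x)^{1/2}$, and so $x\prec\delta$. ∎

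We apply this lemma on the second half of windows of length $2L$. The values at the start of the window are polynomially bounded, by (a) on successive windows, so their contribution is negligible.

**Lemma 3.2 (Nearly Gaussian ensembles).** Let $Z_j^\circ$ be i.i.d. with law $\mathcal N(0,\Sigma^\circ)$, where $\|\Sigma^\circ\|\lesssim1$. Let $y\in[\delta,1]$ and $\rho=1+\sqrt d\,y$. Suppose that random vectors $Z_j$ and a random matrix $S$ satisfy
$$\max_j|Z_j-Z_j^\circ|\prec\sqrt d\,y,\qquad\|\operatorname{avg}(Z_j-Z_j^\circ)^{\otimes2}\|\prec y^2,\qquad\|S-\Sigma^\circ\|\prec y.$$
Then, simultaneously for all $M$ and all $c\in\mathbf R^J$:

(a) $\operatorname{rms}\langle M,Z_jZ_j^{\mathsf T}-S\rangle\prec\rho\|M\|_F$ and $\|\operatorname{avg}c_j(Z_jZ_j^{\mathsf T}-S)\|_F\prec\rho\operatorname{rms}c_j$.

(b) $\|\operatorname{avg}|c_j|Z_jZ_j^{\mathsf T}\|\prec\operatorname{avg}|c_j|+y^2\max_j|c_j|$.

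(c) $\operatorname{rms}\langle M,\Phi(Z_j)-\mathbf E\Phi(Z_1^\circ)\rangle\prec\rho|M|$, for any fixed $1$-Lipschitz map $\Phi$ into a Euclidean space of dimension at most $2d^2$.

*Proof.* Concentration of the norm of a Gaussian matrix and a union bound give $\|\sum_{j\in I}Z_j^\circ Z_j^{\circ\mathsf T}\|\prec d+|I|$ for all index sets $I$ at once. Integrating over the level sets of $|c_j|$ proves (b) for $Z^\circ$. The hypothesis transfers it to $Z$. In particular $\|\operatorname{avg}Z_jZ_j^{\mathsf T}\|\prec1$.

For i.i.d. centred vectors $g_j$ with bounded covariance operator and $|g_j|\prec r$, the matrix Chernoff inequality [20] gives $\|\operatorname{avg}g_j^{\otimes2}\|\prec1+r^2/J$. Apply this to $Z_j^\circ Z_j^{\circ\mathsf T}-\Sigma^\circ$ with $r=d$, and to $\Phi(Z_j^\circ)-\mathbf E\Phi(Z_1^\circ)$ with $r=\sqrt d$. Both covariances are bounded by the Gaussian Poincaré inequality. Part (c) follows. For the first bound in (a), use in addition
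$$|\langle M,Z_jZ_j^{\mathsf T}-Z_j^\circ Z_j^{\circ\mathsf T}\rangle|\le|Z_j-Z_j^\circ|\bigl(|MZ_j|+|M^{\mathsf T}Z_j^\circ|\bigr)$$
and $\operatorname{rms}|MZ_j|\prec\|M\|_F$. The second bound follows by duality. ∎

### 3.3 Weighted moments of Gaussian measures

With Gaussian initial data, the mean-field law is $\mathcal N_{\bar\theta_t}$, where $\dot{\bar\theta}=DU(\bar\theta)$ and
$$U(\theta)=\bigl(\mathcal M_\beta(\mathcal N_\theta),(1+\beta)\mathcal C_\beta(\mathcal N_\theta)\bigr)-\theta;$$
see [6]. We compare $U$ with the field of Gaussian natural gradient descent [7],
$$U_0(\theta)=\bigl(-\Sigma\,\mathcal N_\theta[\nabla f],\ \Sigma-\Sigma\,\mathcal N_\theta[\nabla^2f]\,\Sigma\bigr).$$
Let $\Theta_R=\{|a|\le R\sqrt d,\ R^{-1}I\preccurlyeq\Sigma\preccurlyeq RI\}$ and $\eta=\beta\sqrt d$.

**Lemma 3.3.** Under Assumption 2, if $\eta\le1$ and $\theta,\theta'\in\Theta_R$, then
$$\|U(\theta)\|_F\lesssim\eta,\qquad\|U(\theta)-\beta U_0(\theta)\|_F\lesssim\beta\eta,\qquad\|U(\theta)-U(\theta')\|_F\lesssim\eta\|\theta-\theta'\|.$$

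*Proof.* Let $\pi_\theta\propto e^{-\beta f}\mathcal N_\theta$. Integration by parts gives
$$U(\theta)=\beta\bigl(-\Sigma\,\pi_\theta[\nabla f],\ \Sigma-(1+\beta)\Sigma\operatorname{Cov}_{\pi_\theta}(\nabla f,x)\bigr),$$
and $\operatorname{Cov}_{\mathcal N_\theta}(\nabla f,x)=\mathcal N_\theta[\nabla^2f]\Sigma$.

For $R^{-1}$-strongly log-concave measures, the Talagrand and logarithmic Sobolev inequalities [3] give $\mathcal W_2(\pi,\pi')\le R\|\nabla\log(\pi/\pi')\|_{L^2(\pi)}$. Hence $\mathcal W_2(\mathcal N_\theta,\pi_\theta)\lesssim\eta$. By the Poincaré inequality, $x$ and $\nabla f$ have covariances of bounded operator norm under all these measures. Thus $\|\pi_\theta[(x-a)^{\otimes2}]\|\lesssim1$, and the same transport inequality gives $\mathcal W_2(\pi_\theta,\pi_{\theta'})\lesssim\|\theta-\theta'\|_F$.

Finally, $\|\mathbf E[VZ^{\mathsf T}]\|_F\le\|V\|_{L^2}\|\mathbf EZZ^{\mathsf T}\|^{1/2}$ for any random vectors $V,Z$. So $\pi[\nabla f]$ and $\operatorname{Cov}_\pi(\nabla f,x)$ are Lipschitz from $\mathcal W_2$ to the Euclidean and Frobenius norms. The claims follow, because $|\pi_\theta[\nabla f]|\lesssim\sqrt d$ and $\|\cdot\|_F\le\sqrt d\|\cdot\|$. ∎

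## 4 Proof of the high-dimensional limit

### 4.1 Uniqueness for the limit equation

**Lemma 4.1.** A solution of (2.1) on $[0,\tau_0]$ with compactly supported initial datum has uniformly bounded support and is unique. For $\varphi\in C^2$, it satisfies
$$\frac d{d\tau}\nu[\varphi]=2\nu[(x-x^2)\varphi']+2\Gamma(m_2)\iint xy\,\frac{\varphi'(x)-\varphi'(y)}{x-y}\,\nu(dx)\,\nu(dy).\tag{4.1}$$

*Proof.* Let $G$ bound $\Gamma(m_2)$, and choose $R_0$ with $m_p(0)\le R_0^p/p^2$. Drop the term $-m_{p+1}$ and use $\sum_kk^{-2}(p-k)^{-2}\le16p^{-2}$. Induction on $p$ gives $m_p\le p^{-2}R_0^pe^{p(2+32G)\tau}$, which bounds the support. Equation (4.1) follows by polynomial approximation.

Let two solutions be supported in $[0,R_1]$, and let $\Delta_p$ be the absolute difference of their moments. Put $r=e^{-A\tau}/(2R_1)$. For $\tau\le1/A$, equation (2.1) gives
$$\frac d{d\tau}\sum_pr^p\Delta_p\le(C-A)\sum_pp\,r^p\Delta_p,$$
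with $C$ independent of $A$. Take $A=C$ and iterate in time. ∎

### 4.2 Proof of Theorem 2.1

Fix $\tau_0>0$. Set $T=\tau_0/\beta$, $\Lambda=\exp((\log d)^{2/3})=d^{o(1)}$ and $\iota=1/100$. Assumption 1 gives
$$\delta^2\asymp\beta,\qquad d^{-1/2}\lesssim\delta\lesssim d^{-1/4},\qquad J^{-1/2}\lesssim\beta.$$

**Step 1: Exact equations for the weighted moments.** For $v\in[0,2]$, define
$$\alpha_j=\tfrac\beta2\operatorname{tr}Q_j,\qquad V=\tfrac{\beta^2}2\operatorname{tr}\Sigma^2,\qquad E_j(v)=e^{-v\alpha_j-v^2V/2},\qquad c_j=\beta^2\langle K,Q_j\rangle.$$
By (3.1),
$$d\alpha_j=-2\alpha_j\,dt+\beta Y_j\cdot d\xi_j,\qquad\frac{d\langle\alpha_j\rangle}{dt}=2c_j+2\beta^2\langle K,\Sigma\rangle=2c_j+4V+\dot V.\tag{4.2}$$
The terms containing $\dot V$ cancel in Itô's formula, which gives
$$dE_j=(-2v\partial_vE_j+v^2c_jE_j)\,dt-v\beta E_j\,Y_j\cdot d\xi_j.$$

Write $Q_j^0=1$, $Q_j^1=Y_j$ and $Q_j^2=Q_j$, where the superscripts are indices. Put $G^k(v)=\operatorname{avg}E_jQ_j^k$ and $R^k(v)=\operatorname{avg}c_jE_jQ_j^k$. Then
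$$dG^k=-(2v\partial_v+k)G^k\,dt+(v^2R^k-2v\beta N^k)\,dt+dM^k.\tag{4.3}$$
Here $N^0=0$, $N^1=KG^1$ and $N^2=KH+HK$, with $H=\operatorname{avg}E_jY_jY_j^{\mathsf T}=G^2+G^0\Sigma$. The $M^k$ are local martingales, and
$$dM^2=\operatorname{avg}E_j\bigl(Y_j\,d\xi_j^{\mathsf T}+d\xi_j\,Y_j^{\mathsf T}-v\beta Q_j\,Y_j\cdot d\xi_j\bigr).$$
With $v_s=ve^{-2(t-s)}$, Duhamel's formula reads
$$G_t^k(v)=e^{-kL}G^k_{t-L}(v_{t-L})+\int_{t-L}^te^{-k(t-s)}\Bigl[\bigl(v_s^2R_s^k(v_s)-2v_s\beta N_s^k(v_s)\bigr)ds+dM_s^k(v_s)\Bigr].\tag{4.4}$$

**Step 2: Estimates on one window.** Use the local norms $\|x\|_*=|\Sigma^{-1/2}x|$ for vectors, $\|A\|_*=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|$ for matrices, and the analogous Frobenius norm $\|A\|_{*F}$. For scalars, $\|\cdot\|_*$ is the modulus.

Fix $R>\sup_dd^{-1}\operatorname{tr}\Sigma_0^4$. Let $\vartheta$ be the first time after $-3L$, capped at $T$, at which one of the following fails:
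$$\operatorname{tr}\Sigma^4\le Rd,\qquad\max_j|\alpha_j|\le\log\Lambda,\qquad|a|+\|\Sigma\|\le d^\iota,\qquad\|\dot a\|_*+\|K-\Sigma\|_*\le d^\iota\delta.\tag{4.5}$$
All estimates below concern times up to $\vartheta$, after which we freeze the control at $u=\theta$. At these times $V\lesssim1$ and $E_j\prec1$.

Suppose that $\|\dot a\|_*+\|K-\Sigma\|_*\prec y$ before $\vartheta$, for some $y\in[\delta,d^\iota\delta]$. This is true for $y=d^\iota\delta$. Put $\rho=1+\sqrt d\,y$. Fix $t$, and let
$$t_0=t-2L,\qquad\Sigma_\circ=\Sigma_{t_0},\qquad Z_j=\Sigma_\circ^{-1/2}Y_j,\qquad\widetilde A=\Sigma_\circ^{-1/2}A\Sigma_\circ^{-1/2}.$$
On $[t_0,t]$, both $\widetilde\Sigma$ and $\widetilde K$ are within $O_\prec(y)$ of $I$. The local norms may therefore be computed with $\Sigma_\circ$.

By Lévy's characterization, $dZ_j=-Z_j\,ds+(2\widetilde K)^{1/2}dB_j$ for independent Brownian motions $B_j$. Let $dZ_j^\circ=-Z_j^\circ ds+\sqrt2\,dB_j$, started at $t_0$ from fresh standard Gaussian vectors. By Lemma 3.1, the hypotheses of Lemma 3.2 hold on $[t-L,t]$ with $S=\widetilde\Sigma$.

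Now decompose
$$c_j=\beta^2\langle\Sigma_\circ^2,\widetilde Q_j\rangle+\beta^2\langle\Sigma_\circ(\widetilde K-I)\Sigma_\circ,\widetilde Q_j\rangle.$$
Since $\|\Sigma_\circ^2\|_F\lesssim\sqrt d$, Lemma 3.1(a) bounds the first term by $O_\prec(\beta^2\sqrt d)=O_\prec(\beta)$. By Hölder's inequality for Schatten norms, $\|\Sigma_\circ(\widetilde K-I)\Sigma_\circ\|_F\prec y\sqrt d$. By Lemma 3.2(a), the second term therefore has rms $O_\prec(\beta^2\rho^2)=O_\prec(y^2)$. For each $j$ it is also $O_\prec\bigl(\beta^2y(|\Sigma_\circ Z_j|^2+d)\bigr)=O_\prec(y)$. Using Lemma 3.2(a) and (b), we obtain
$$\operatorname{rms}c_j\prec y^2,\qquad\max_j|c_j|\prec y,\qquad\|R^k\|_*\prec y^2,\qquad\|R^2\|_{*F}\prec\rho y^2.\tag{4.6}$$

By (4.2), $d\langle\alpha_j\rangle/dt$ is bounded by a constant on an overwhelming event. The probability that $|\alpha_j(t)|>\frac12\log\Lambda$ is thus at most $C\exp(-c(\log d)^{4/3})$. A union bound over $j$ and a polynomial time grid shows that, with probability tending to one, the second condition in (4.5) does not cause the stop.

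In local norms, the brackets of $M^1$ and $M^2$ on the window are $O_\prec(\delta^2)$. For $M^2$, this uses the fact that the square of $\widetilde Q_j$ is at most $2|Z_j|^2Z_jZ_j^{\mathsf T}+CI$. The bracket of $M^0$ is $O_\prec(1/J)$, and $\|N^k\|_*\prec d^\iota$. Since $G^0(0)=1$, formula (4.4) yields, uniformly in $v$,
$$G^0-1\prec y^2,\qquad\|G^1\|_*+\|G^2\|_*\prec\delta.\tag{4.7}$$

The actual weights are proportional to $E_j(1)e^{-x_j}$, with $x_j=\beta a\cdot Y_j$. Put $\omega=|\Sigma^{1/2}a|\le d^{2\iota}$. Then $\operatorname{rms}x_j\prec\beta\omega$. Splitting $a=a_{t_0}+(a-a_{t_0})$ gives $\max_j|x_j|\prec d^{2\iota}y$. Let $\widehat G^k=\operatorname{avg}E_j(1)e^{-x_j}Q_j^k$. By Lemma 3.2,
$$\|\widehat G^k-G^k(1)\|_*\prec\beta(1+\omega),\qquad\|\widehat G^2-G^2(1)\|_{*F}\prec\rho\beta\omega.\tag{4.8}$$
For $t\ge0$, the CBS control is given by
$$\dot a=\widehat G^1/\widehat G^0,\qquad K-\Sigma=\beta\Sigma+(1+\beta)\bigl(\widehat G^2/\widehat G^0-\dot a\dot a^{\mathsf T}\bigr).\tag{4.9}$$
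Hence $\|\dot a\|_*+\|K-\Sigma\|_*\prec\delta$. The last condition in (4.5) therefore does not cause the stop, and from now on we take $y=\delta$.

**Step 3: Bounding the mean.** By (4.6) and (4.7), the drift in (4.4) for $k=1$ has local norm $O_\prec(\beta)$. Apply (3.2) in the Euclidean norm, using $\operatorname{tr}K+|Y_j|^2\prec d$, and then in the fixed direction $a_{t_0}$. This gives
$$|G^1(1)|\prec\delta,\qquad a_{t_0}\cdot G^1(1)\prec(\beta+J^{-1/2})(1+\omega).$$
By (4.8), also $|\dot a|\prec\delta$. Hence $a\cdot G^1(1)\prec\beta(1+\omega)$.

We have $xe^{-x}\le x-x^2/2$ for $|x|\le1$, and $H(1)\succcurlyeq\Sigma/2$. Therefore
$$a\cdot\widehat G^1\le a\cdot G^1(1)-\tfrac14\beta\omega^2\le\Lambda^C\beta.$$
Integrating $\frac d{dt}|a|^2=2a\cdot\widehat G^1/\widehat G^0$ over a time at most $\tau_0/\beta$ gives $|a|\prec1$.

**Step 4: The corrector.** The term $G^2(1)$ in (4.9) has size $\delta$, which is much larger than the drift of size $\beta$. We remove it by means of the identity $\int_0^1(2v\partial_v+2)G^2\,dv=2G^2(1)$. Set
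$$\Sigma^\sharp=\Sigma+\int_0^1G^2(v)\,dv,\qquad M=\int_0^1M^2(v)\,dv,\qquad\ell=1+\sup_{t\le\vartheta}\|\Sigma_t\|,$$
with $M_0=0$. Step 3 gives $\omega\prec\ell^{1/2}$. By (4.7), $N^2=2\Sigma^2+O_\prec(\delta\ell^2)$ in operator norm. Adding $\dot\Sigma=2(K-\Sigma)$ to the integral of (4.3), and using (4.6)–(4.9), we obtain
$$d\Sigma^\sharp=2\beta\bigl(\Sigma^\sharp-(\Sigma^\sharp)^2\bigr)dt+\mathcal E\,dt+dM,\qquad\|\mathcal E\|\prec\beta\ell^{3/2},\quad\|\mathcal E\|_F\prec\beta\rho\ell^2.\tag{4.10}$$

The bracket of $M$ grows at rate $O_\prec(\ell d/J)$, so $\sup\|M\|\prec\ell^{1/2}$. The largest eigenvalue $\lambda$ of $\Sigma^\sharp-M$ satisfies
$$\dot\lambda\le\beta\bigl(\Lambda^C\ell^{3/2}-2(\lambda-\|M\|)_+^2\bigr).$$
Thus $\ell\prec\ell^{3/4}$, that is, $\ell\prec1$. With probability tending to one, only the first condition in (4.5) can therefore cause a stop before $T$.

**Step 5: The equation for the moments.** Put $\chi_j=\int_0^1E_j\,dv$ and $\chi_j'=-\int_0^1vE_j\,dv$, so that
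$$dM=\operatorname{avg}\bigl[\chi_j(Y_j\,d\xi_j^{\mathsf T}+d\xi_j\,Y_j^{\mathsf T})+\beta\chi_j'Q_j\,Y_j\cdot d\xi_j\bigr].$$
Let $A=(\Sigma^\sharp)^k$ and $B=(\Sigma^\sharp)^l$, and write $A_j=Y_j^{\mathsf T}AY_j$ and $B_j=Y_j^{\mathsf T}BY_j$. Expanding the quadratic variation gives
$$\frac{\operatorname{tr}(A\,dM\,B\,dM)}{dt}=\frac1J\operatorname{avg}\Bigl[2\chi_j^2\bigl(A_j\operatorname{tr}(BK)+B_j\operatorname{tr}(AK)\bigr)+\chi_j'^2A_jB_j\frac{d\langle\alpha_j\rangle}{dt}+O_\prec(d+\beta d^2)\Bigr].$$

Let $m_p^\sharp=d^{-1}\operatorname{tr}(\Sigma^\sharp)^p$. Since $\|A-\Sigma_\circ^k\|\prec\delta$, Lemma 3.1(a) shows that $A_j$ and $\operatorname{tr}(AK)$ both equal $d\,(m_{k+1}^\sharp+O_\prec(\delta))$. The same holds for $B$. Moreover $d\langle\alpha_j\rangle/dt=4V+O_\prec(\delta)$. The identity $E_j(v)E_j(v')=e^{vv'V}E_j(v+v')$ and (4.7) give
$$\operatorname{avg}(\chi_j^2+V\chi_j'^2)=\int_0^1\!\!\int_0^1(1+vv'V)e^{vv'V}dv\,dv'+O_\prec(\beta)=\int_0^1e^{vV}dv+O_\prec(\beta).$$
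As $V=\frac12b^2m_2^\sharp+o(1)$, we conclude that
$$\operatorname{tr}(A\,dM\,B\,dM)=4\beta d\,\bigl((\Gamma(m_2^\sharp)+o(1))\,m_{k+1}^\sharp m_{l+1}^\sharp+O_\prec(\delta)\bigr)dt.$$

Apply Itô's formula to $m_p^\sharp$ using (4.10). The second-order term is $\frac p{2d}\sum_{k+l=p-2}\operatorname{tr}(A\,dM\,B\,dM)$. The total contribution of $\mathcal E$ is $O_\prec(\rho/\sqrt d)$, and the martingale term has bracket $O_\prec(T/J)=O_\prec(1/d)$. Both tend to zero. Since $\Gamma(m_2^\sharp)$ is bounded, induction on $p$ bounds each $m_p^\sharp$ by a constant, with probability tending to one.

Hence $\tau\mapsto m_p^\sharp(\tau/\beta)$ satisfies the integrated form of (2.1) up to time $\beta\vartheta$, with an error that tends to zero uniformly in probability.

**Step 6: Conclusion.** The stopped moment processes and the times $\beta\vartheta$ are jointly tight. Every limit consists of the moments of a solution of (2.1) on an interval $[0,\vartheta_\infty]$. It satisfies $m_4(\vartheta_\infty)=R$ if $\vartheta_\infty<\tau_0$.

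Since $R$ and $\tau_0$ are arbitrary, Lemma 4.1 gives a unique maximal solution, with $m_4$ unbounded if $\tau_*<\infty$. For $\tau_0<\tau_*$, choose $R>\sup_{[0,\tau_0]}m_4$. Then every limit has $\vartheta_\infty=\tau_0$ and coincides with this solution. Finally, $\mathcal C(\mu_t)=\Sigma+G^2(0)-G^1(0)^{\otimes2}$, so $\|\mathcal C(\mu_t)-\Sigma_t^\sharp\|\prec\delta$. ∎

### 4.3 Proof of Theorem 2.2

Write $g=\Gamma(m_2)$ and $\mathcal T(z)=\nu[x/(z-x)]$.

**Proof of (a).** The function $q-\Gamma(1-q)$ is increasing, negative at $0$ and positive at $\frac12$, so it has a unique root. The measure $x\,\mathrm{MP}_q(dx)$ is $1-q$ times the semicircle law with mean $1$ and variance $q(1-q)$. Hence
$$q\mathcal T^2+(1-z)\mathcal T+1-q=0.\tag{4.11}$$
Expanding at infinity gives $m_1=m_2=1-q$ and $m_{p+1}=m_p+q\sum_km_km_{p-k}$. This is stationarity for (2.1).

**Proof of (b).** Test (4.1) with $(x+\epsilon)^{-1}$. The right side is at most $2+4g\,\nu[(x+\epsilon)^{-1}]$, so $m_{-1}=\nu[1/x]$ is locally bounded. Test also with $x+\log(x+\epsilon)$, and let $\epsilon\to0$. With $\Psi=\nu[x+\log x]$, dominated convergence gives
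$$m_{-1}'=2+(4g-2)m_{-1},\qquad\Psi'=2(1-m_2-g).$$
It suffices to bound $\int_0^\tau(g-\frac12)$ from below.

If $\tau_*<\infty$, then $\int_0^{\tau_*}g=\infty$. Otherwise (2.1) would bound $m_1,\dots,m_4$ successively, contradicting Step 6.

If $\tau_*=\infty$, use the convexity of $\Gamma$. With $g_1=\Gamma'(\frac12)\ge0$, we have $g\ge\Gamma(\frac12)+g_1(m_2-\frac12)$. Eliminating $m_2$ gives
$$(1+g_1)\bigl(g-\tfrac12\bigr)\ge\Gamma(\tfrac12)-\tfrac12-\tfrac12g_1\Psi'.$$
The function $\Psi\le2m_1$ is bounded above, because $m_1'\le2(m_1-m_1^2)$. So $\int_0^\tau(g-\frac12)$ grows at least linearly.

**Proof of (c).** Here $g=\gamma$, so $\tau_*=\infty$. For $z<0$, let $w=\gamma\mathcal T\in[-\gamma,0]$. By (4.1),
$$\partial_\tau w=-2z\,\partial_zh,\qquad h=w^2+(1-z)w.$$
Along the characteristics $\dot z=2z(1-z+2w)$, the quantity $h$ is constant and
$$\dot w=2zw=2(w^2+w-h)\ge0.$$
Fix $z<0$ and follow the characteristic backward from $(\tau,z)$ to time $0$. It stays in $(-\infty,0)$ because $w$ is bounded. At some time on it, $\dot w\le\gamma/\tau$. The minimum of $w^2+w$ on $[-\gamma,0]$ is $q^2-q$, so $h\ge q^2-q-\gamma/(2\tau)$.

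Given $\epsilon>0$, we claim that $w$ comes within $\epsilon$ of $-q$ on this characteristic when $\tau$ is large. There are two alternatives to exclude.

- If $w>-q+\epsilon$ throughout, the starting point has modulus at most $|z|e^{-4\epsilon\tau}$. The initial value of $w$ then tends to $-\gamma\le-q$, a contradiction.
- If $w<-q-\epsilon$ throughout, then $q=\frac12$ and $\dot w$ is decreasing. Its final value is at least $|z|$, so $|z|\tau\le\gamma$, again a contradiction.

Since $h\le w^2+w$, it follows that $h(\tau,z)\to q^2-q$ as $\tau\to\infty$. The family $(\nu_\tau)$ is tight because $m_1$ is bounded. Every limit point $\nu$ satisfies $w^2+(1-z)w+q(1-q)=0$, with $w\to0$ as $z\to-\infty$. Comparison with (4.11) gives $\gamma x\,\nu(dx)=qx\,\mathrm{MP}_q(dx)$, which determines $\nu$. ∎

## 5 Proof of the mean-field estimate

We show that the instantaneous error in the control has size $\delta$, while its conditional mean has size only $\delta^2$. Averaging over the relaxation time then leaves an error of size $\varepsilon=\delta/\sqrt\beta$.

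### 5.1 A truncated system

We choose $R=R(\kappa)$ in Section 5.4, then a large exponent $p$, and last the constant of the theorem. Thus $\eta$ and $\varepsilon$ are smaller than any required negative power of $\Lambda$. Put
$$\bar\delta=\Lambda^p\delta,\qquad\bar\eta=\Lambda^p\eta,\qquad\rho=1+\sqrt d\,\bar\delta.$$
The quantity $\beta\rho^2\lesssim\beta+\Lambda^{2p}\eta^2\varepsilon^2$ is small as well. Until Section 5.4, the exponents implicit in $\prec$ do not depend on $p$.

Clip the log-weights $-\beta(f(X_j)-\operatorname{avg}f(X_l))$ to $[-\bar\eta,\bar\eta]$. Let $w_j$ be the resulting weights, normalized by $\operatorname{avg}w_j=1$. Define
$$P^m=\operatorname{avg}w_jY_j,\qquad P^C=(1+\beta)\bigl(\operatorname{avg}w_jQ_j-(P^m)^{\otimes2}\bigr)+\beta\Sigma,\qquad e=P-U(\theta).$$
When nothing is clipped, $\theta+P$ is the CBS control.

Let $\vartheta_1$ be the exit time of $\theta$ from $\Theta_R$, and let $\vartheta_2$ be the first nonnegative time at which $\|e\|\ge\bar\delta$. We run the ensemble with the control
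$$u_t=\theta_t+\chi_tU(\theta_t)+\tilde e_t,\qquad\chi_t=\mathbf 1_{0\le t<\vartheta_1+2L},\qquad\tilde e_t=\chi_t\mathbf 1_{t<\vartheta_2}\,e_t.$$
Then $\theta$ stays in $\Theta_{2R}$, and the spectrum of $K$ stays in $[1/(3R),3R]$.

**The reference ensemble.** Fix $t\in[0,T]$, and put $t_0=t-2L$ and $t_1=t-L$. We work on the event $\{\chi_t=1\}$, which belongs to $\mathcal F_{t_0}$. Let $\theta^\circ$ start from $\theta_{t_0}$ and evolve with the control $u_s^\circ=\theta_s^\circ+\mathbf 1_{s\ge0}U(\theta_s^\circ)$. Lemma 3.3 and Grönwall's inequality give $\|u-u^\circ\|+\|\theta-\theta^\circ\|\lesssim L\bar\delta$ on $[t_0,t]$.

Write $h=\mathcal N_{\theta_{t_0}}[\nabla f]=|h|n$ with $|n|=1$. This vector can have length of order $\sqrt d$, so we adapt the coupling to it. In an orthonormal basis beginning with $n$, set
$$K=\begin{pmatrix}k&l^{\mathsf T}\\ l&K_\perp\end{pmatrix},\qquad\sigma(K)=\sqrt2\begin{pmatrix}k^{1/2}&0\\ k^{-1/2}l&(K_\perp-ll^{\mathsf T}/k)^{1/2}\end{pmatrix}.$$
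Then $\sigma\sigma^{\mathsf T}=2K$ and $\sigma^{\mathsf T}n=\sqrt{2k}\,n$. On our well-conditioned matrices, $\sigma$ is Lipschitz in both the operator and Frobenius norms, because the matrix square root is [13].

By Lévy's characterization, $d\xi_j=\sigma(K)\,dB_j$ on $[t_0,t]$ for independent Brownian motions $B_j$. Let $X_j^\circ$ start from fresh samples of $\mathcal N_{\theta_{t_0}}$, and evolve with control $u^\circ$ and noise $\sigma(K^\circ)\,dB_j$. Given $\mathcal F_{t_0}$, these particles are i.i.d. with law $\mathcal N_{\theta^\circ}$. On $[t_1,t]$, Lemma 3.1 gives
$$\begin{gathered}|Y_j|\prec\sqrt d,\qquad n\cdot Y_j\prec1,\qquad|\operatorname{avg}Y_j|+\|\operatorname{avg}Q_j\|\prec\delta,\\ |X_j-X_j^\circ|\prec\sqrt d\,\bar\delta,\qquad\|\operatorname{avg}(X_j-X_j^\circ)^{\otimes2}\|\prec\bar\delta^2.\end{gathered}\tag{5.1}$$
The second bound holds for any $\mathcal F_{t_0}$-measurable unit vector. Lemma 3.2 applies conditionally on $\mathcal F_{t_0}$, with $y=\bar\delta$.

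### 5.2 Stability under resampling of one particle

Replace the increments of $B_1$ after $t_1$ by an independent copy, and solve the truncated system again with diffusion $\sigma$. Its coefficients are locally Lipschitz between the switching times, so it has a strong solution. We denote this solution by primes. It also satisfies (5.1), with its own reference particles. Put $t^*=\min\{t,\vartheta_2,\vartheta_2'\}$.

**Lemma 5.1.** The supremum $S$ of $\|P-P'\|_F$ over $[t_1\vee0,t^*]$ satisfies $S\prec\delta^2$.

*Proof.* Over the same interval, let $S_n$ be the supremum of $|n^{\mathsf T}(P-P')^Cn|$, and let $S_w$ be that of $\operatorname{rms}(\mathbf 1_{j\ge2}(w_j-w_j'))$. Before $t^*$,
$$\|u-u'\|_F+\|\theta-\theta'\|_F\prec S,\qquad|n^{\mathsf T}(K-K')n|+|n^{\mathsf T}(\Sigma-\Sigma')n|\prec S_n.$$
For $j\ge2$, Lemma 3.1(a) gives $|Y_j-Y_j'|\prec S$. By the choice of $\sigma$, it also gives $n\cdot(Y_j-Y_j')\prec S_n$.

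**Bounding the weights.** Fix $s$ and work on $\{s\le t^*\}$. For $r\in[t_1,s]$, let $\varphi_r(x)$ be the expectation of $f(X^\circ(s))$ for the reference dynamics started from $x$ at time $r$. Put $\Phi_r=(\nabla\varphi_r,\nabla^2\varphi_r)$.

The map $\nabla\varphi_r$ is $\kappa$-Lipschitz. The reference transition kernel is Gaussian with covariance at least $c\min\{s-r,1\}I$. Gaussian integration by parts and Bessel's inequality therefore show that $\Phi_r$ is Lipschitz for the Frobenius norm, with the integrable constant $C(1+(s-r)^{-1/2})$.

For $j\ge2$, Itô's formula gives
$$\begin{aligned}f(X_j(s))-f(X_j'(s))={}&\int_{t_1}^s\langle u-u',\Phi_r(X_j)\rangle\,dr+\int_{t_1}^s\langle u'-u^\circ,\Phi_r(X_j)-\Phi_r(X_j')\rangle\,dr\\&+\int_{t_1}^s\bigl(\sigma^{\mathsf T}\nabla\varphi_r(X_j)-\sigma'^{\mathsf T}\nabla\varphi_r(X_j')\bigr)\cdot dB_j.\end{aligned}$$
Subtract from the first integral the quantity $\int\langle u-u',\mathcal N_{\theta_r^\circ}[\Phi_r]\rangle\,dr$, which does not depend on $j$. By Lemma 3.2(c), the remainder has rms $O_\prec(\rho S)$. The second integral is $O_\prec(\rho S)$, because $\|u'-u^\circ\|_F\prec\rho$.

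For the third integral, put $h_r=\mathcal N_{\theta_r^\circ}[\nabla\varphi_r]$. Then $h_r=e^{r-s}\mathcal N_{\theta_s^\circ}[\nabla f]=e^{r-s}h+O(1)$. The integrand equals
$$(\sigma-\sigma')^{\mathsf T}h_r+(\sigma-\sigma')^{\mathsf T}\bigl(\nabla\varphi_r(X_j)-h_r\bigr)+\sigma'^{\mathsf T}\bigl(\nabla\varphi_r(X_j)-\nabla\varphi_r(X_j')\bigr).$$
These three terms have rms $O_\prec(\sqrt d\,S_n+S)$, $O_\prec(\rho S)$ and $O_\prec(S)$, the second by Lemma 3.2(c). Apply (3.2) to the vector of these $J-1$ martingales.

A shift common to all $j$ does not affect the weights, and clipping is a contraction. Particle 1 changes the centring by $O_\prec(\beta d/J)$ and the normalization by $O(1/J)$. Therefore
$$S_w\prec\beta\rho S+\eta S_n+\beta\delta^2+1/J.\tag{5.2}$$

**Bounding the moments.** Write
$$\operatorname{avg}(w_jQ_j-w_j'Q_j')=\operatorname{avg}(Q_j-Q_j')+\operatorname{avg}(w_j'-1)(Y_jY_j^{\mathsf T}-Y_j'Y_j'^{\mathsf T})+\operatorname{avg}(w_j-w_j')Q_j.$$
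In Frobenius norm, the terms with $j=1$ are $O_\prec(\delta^2)$. For $j\ge2$, the first sum is $O_\prec(\delta S)$ by (3.1) and (3.2). The second is $O_\prec(\bar\eta S)$ by Cauchy–Schwarz and (5.1). The third is $O_\prec(\rho S_w)$ by Lemma 3.2(a).

For the $(n,n)$ entry, use $n\cdot Y_j\prec1$. The four contributions become $O_\prec(1/J)$, $O_\prec(\delta S_n)$, $O_\prec(\bar\eta S_n)$ and $O_\prec(S_w)$. The same decomposition gives the same bounds for $(P-P')^m$ and its $n$-component, and $|P^m|+|P'^m|\prec\bar\eta+\delta$. Hence
$$S\prec(\bar\eta+\delta)S+\rho S_w+\delta^2,\qquad S_n\prec(\bar\eta+\delta)S_n+S_w+1/J.$$

**Conclusion.** Together with (5.2), this gives
$$S+\rho S_n\prec(\bar\eta+\delta+\beta\rho^2)(S+\rho S_n)+\delta^2.$$
The first term on the right can be absorbed. ∎

### 5.3 Size and bias of the error

**Lemma 5.2.** For $p$ large, on an overwhelming event, $\|e_t\|\le\bar\delta/2$ and no weight is clipped at any $t\le T$ with $\chi_t=1$. Moreover $\|\mathbf E[\tilde e_t\mid\mathcal F_{t-2L}]\|\prec\bar\delta^2$.

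*Proof.* Fix $t$, and work on the event that $\chi_t=1$ and $\|e\|\le\bar\delta/2$ on $[0,t]$. By Lemmas 5.1 and 3.3, $\|e-e'\|\prec\delta^2$ up to $t^*$. Hence $t^*=t$.

**An exactly Gaussian particle.** With a fresh standard Gaussian vector $g$, set
$$Z=a_t'+e^{-L}\Sigma_{t_1}^{1/2}g+\int_{t_1}^te^{s-t}\sigma(K_s')\,dB_1(s).$$
Define $Z^\circ$ in the same way from the reference parameters. The primed system does not use these increments of $B_1$. Given that system, $Z$ and $Z^\circ$ are therefore jointly Gaussian, with laws $\mathcal N_{\theta_t'}$ and $\mathcal N_{\theta_t^\circ}$. By Lemmas 5.1 and 3.1,
$$|X_1(t)-Z|+\|\theta_t-\theta_t'\|_F\prec\delta^2,\tag{5.3}$$
and $X_1^\circ(t)-Z^\circ$ is negligible.

Represent $(Z,Z^\circ)$ as an affine function of a standard Gaussian vector. Since $\|\operatorname{Cov}(Z-Z^\circ)\|\lesssim L^2\bar\delta^2$, the gradient of $f(Z)-f(Z^\circ)$ has norm at most $C(L\bar\delta|Z|+|Z-Z^\circ|)$. The Gaussian inequality $\|F-\mathbf EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$, with $q=\Lambda^2$, shows that $f(Z)-f(Z^\circ)$ is within $O_\prec(\sqrt d\,\bar\delta)$ of its conditional mean.

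Put $\omega_\theta=\exp(-\beta f+\beta\mathcal N_\theta[f])$. The map $\theta\mapsto\beta\mathcal N_\theta[f]$ is $C\eta$-Lipschitz for $\|\cdot\|_F$. Repeating the construction for each particle, we obtain at time $t$
$$\log\omega_\theta(X_j)-\log\omega_{\theta^\circ}(X_j^\circ)\prec\eta\bar\delta,\qquad\log\omega_{\theta^\circ}(X_j^\circ)\prec\eta.\tag{5.4}$$
In particular, no weight is clipped if $p$ is large.

**Size.** With $y=x-\mathcal M_\beta(\mathcal N_\theta)$, let
$$\psi_\theta(x)=\omega_\theta(x)\bigl(y,\ yy^{\mathsf T}-\mathcal C_\beta(\mathcal N_\theta)\bigr),\qquad r=\operatorname{avg}\psi_\theta(X_j),\qquad z=\operatorname{avg}\omega_\theta(X_j).$$
Then $\mathcal N_\theta[\psi_\theta]=0$, and
$$e^m=r^m/z,\qquad e^C=(1+\beta)\bigl(r^C/z-(e^m)^{\otimes2}\bigr).\tag{5.5}$$
For the reference ensemble, the matrix Bernstein inequality [20] gives $\|r^\circ\|\prec\delta$.

To compare $r$ with $r^\circ$, split $\omega=(\omega-1)+1$. The parts containing $\omega-1$ differ by $O_\prec(\eta\bar\delta)$, by (5.1), (5.4) and Cauchy–Schwarz. By (5.1) and Lemma 3.3, the remaining part is a $C\eta$-Lipschitz function of $\theta$, up to $O_\prec(\delta)$. Hence $\|r\|\prec\delta+\eta\bar\delta$. Likewise $z=z^\circ+O_\prec(\bar\delta)$, where $z^\circ=\mathcal N_{\theta^\circ}[\omega_{\theta^\circ}]=1+O(\eta)$ is $\mathcal F_{t_0}$-measurable.

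Thus $\|e_t\|\le\bar\delta/4$ for $p$ large. This also holds at $t=0$, where the particles are i.i.d. Induction along the time grid and continuity prove the first claim.

**Bias.** Let $\Xi(a,\Sigma)$ be either $n_1\cdot a$ or $n_1^{\mathsf T}\Sigma n_1$, with $n_1$ an $\mathcal F_{t_0}$-measurable unit vector. By (5.3) and $n_1\cdot Y_1\prec1$,
$$\Xi\psi_{\theta_t}(X_1(t))-\Xi\psi_{\theta_t'}(Z)\prec\delta^2.$$
Given $\mathcal F_{t_0}$, the second term has mean zero and bounded second moment. The same holds for every particle.

By (5.5), on an overwhelming event, $z^\circ\Xi\tilde e_t$ equals a deterministic multiple of the average of these centred variables, up to $O_\prec(\bar\delta^2)$. By Markov's inequality, the exceptional event has conditional probability at most $e^{-c\Lambda^2}$ on an overwhelming event. Its contribution is then negligible by Cauchy–Schwarz. Choose $n_1$ to attain the norm of each component of $\mathbf E[\tilde e_t\mid\mathcal F_{t_0}]$. ∎

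### 5.4 Proof of Theorem 2.4

**Averaging.** Let $\zeta_t=\int_0^te^{-\beta(t-s)}D\tilde e_s\,ds$. By Lemma 5.2, the conditional means $\mathbf E[\tilde e_s\mid\mathcal F_{s-2L}]$ contribute $O_\prec(\delta^2/\beta)$.

Split the integral of the remainder into blocks of length $2L$. The even blocks form a martingale difference sequence, and so do the odd blocks. The $k$-th block before $t$ has norm at most $CL\bar\delta e^{-2\beta Lk}$. The matrix Azuma inequality [20] therefore gives
$$\sup_{t\le T}\|\zeta_t\|\prec\delta/\sqrt\beta+\delta^2/\beta\prec\varepsilon.$$

**The slow dynamics.** Before $\vartheta_1$, the pair $\hat\theta=\theta-\zeta$ solves $\dot{\hat\theta}=DU(\theta)+\beta\zeta$. By Lemma 3.3,
$$\dot{\hat\Sigma}=2\beta\bigl(\hat\Sigma-\hat\Sigma\,\mathcal N_\theta[\nabla^2f]\,\hat\Sigma\bigr)+O_\prec\bigl(\beta(\varepsilon+\eta)\bigr)$$
in operator norm. Evaluating this on extreme eigenvectors shows that the spectrum of $\hat\Sigma$ stays in $[1/(2\kappa),2\kappa]$. The same lemma gives
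$$\|\dot{\hat\theta}-\beta DU_0(\hat\theta)\|_F\prec\beta\sqrt d\,(\varepsilon+\beta).$$

Let $F(\theta)=\mathcal N_\theta[f]-\frac12\log\det\Sigma$, whose minimizer is $\theta_*=(a_*,\Sigma_*)$. Put $h=\mathcal N_\theta[\nabla f]$ and $\Delta=\mathcal N_\theta[\nabla^2f]-\Sigma^{-1}$. The functional $F$ is $1$-convex along Wasserstein geodesics of Gaussian measures [15]. Consequently
$$\tfrac12\mathcal W_2^2(\mathcal N_\theta,\mathcal N_{\theta_*})\le F(\theta)-F(\theta_*)\le\tfrac12\bigl(|h|^2+\operatorname{tr}(\Delta\Sigma\Delta)\bigr).$$
The derivative of $F$ along $DU_0$ is $-h^{\mathsf T}\Sigma h-\operatorname{tr}(\Delta\Sigma\Delta\Sigma)$. Young's and Grönwall's inequalities now yield
$$\|\hat\theta_t-\theta_*\|_F^2\le C_\kappa\,d\,e^{-\beta t/C_\kappa}+O_\prec\bigl(d(\varepsilon+\beta)^2\bigr),\tag{5.6}$$
with $C_\kappa$ independent of $R$.

At $\theta_*$ we have $h=0$ and $\Delta=0$, which gives $\Sigma_*\preccurlyeq I$ and $|a_*|\le\kappa\sqrt d$. For $R$ large in terms of $\kappa$, it follows that $\vartheta_1>T$ on an overwhelming event. By Lemma 5.2 and pathwise uniqueness, the truncated system then coincides with (1.1) on $[0,T]$.

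**Conclusion.** The bounds on the empirical mean and covariance follow from (5.1) and (5.6). The mean-field parameters $\bar\theta$ also satisfy (5.6), by the same argument with $\zeta=0$. Let $\bar u=\bar\theta+U(\bar\theta)$. Lemma 3.1(a), applied with the original Brownian motions, gives
$$|X_j(t)-\overline X_j(t)|\prec\sup_{(t-L)_+\le s\le t}\|u_s-\bar u_s\|_F\lesssim\sqrt d\,\bar\delta+\sup_{(t-L)_+\le s\le t}\|\theta_s-\bar\theta_s\|_F.\tag{5.7}$$
This proves the general estimate.

If $f=|x|^2/2$, then $U(\theta)=\beta(I+\beta\Sigma)^{-1}(-\Sigma a,\Sigma-\Sigma^2)$. Use the norm $|a|/\sqrt d+\|\Sigma\|$ and the time $\beta t$. The field $DU/\beta$ has bounded first and second derivatives on $\Theta_{2R}$, uniformly in $d$. Its derivative at $(0,I)$ is $-D/(1+\beta)$.

Diagonalizing $\Sigma_0$ shows that $\bar\theta$ enters any fixed neighbourhood of $(0,I)$ in bounded time. The pair $\hat\theta$ solves the same equation with forcing $O_\prec(\varepsilon)$. Grönwall's inequality until that time, and contraction afterwards, bound their distance by $O_\prec(\varepsilon)$. Inserting this in (5.7) completes the proof. ∎

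## 6 Extensions and perspectives for future work

Our results concern continuous time, Gaussian initial data and $\beta=O(d^{-1/2})$. Three questions remain open within this setting.

- For $b>0$, Theorem 2.2 locates the threshold for the existence of a nondegenerate equilibrium. We have not proved that this equilibrium is attracting, and we do not exclude $\tau_*<\infty$.
- For non-Gaussian targets, Theorem 2.4 is informative only after the relaxation time. It does not track the initial transient.
- For non-Gaussian targets in the critical regime, the drift involves $\mathcal N_\theta[\nabla^2f]$, so the equation for the spectrum no longer closes.
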